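\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assump}{Assumption}

\begin{document}

\title{Self-Concordance of All Orders and Sharp Long-Step Estimates\\ for Quantum Relative Entropy Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
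He, Saunderson and Fawzi proved that the natural barrier for a quantum quasi-entropy composed with positive linear maps is self-concordant with optimal parameter. Self-concordance is a bound on the third derivative, and it gives dimension-free control of the Hessian only inside the Dikin ellipsoid. We show that, under the same hypotheses, the same barrier satisfies much stronger inequalities. First, it is self-concordant of every order $k$, with the constant $(k-1)!$ of the logarithm. Second, in each of these inequalities all but two factors of the Hessian norm can be replaced by the Minkowski norm of the cone, which can be smaller by the square root of the barrier parameter. For the third derivative the best constant is then $3(\sqrt3-1)$. Third, adding any element of the cone to a point can at most double the Hessian. These constants are all optimal, already for the quantum relative entropy. The estimates extend to matrix-valued constraints and to sandwiched R\'enyi entropies, and they justify long Newton and predictor steps and the reuse of Hessian factorizations.
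\end{abstract}

\section{Introduction}

The quantum relative entropy of two positive semidefinite matrices with $\ker Y\subseteq\ker X$ is
\[
S(X\|Y)=\tr[X(\log X-\log Y)].
\]
Key rates, channel capacities and rate-distortion functions can be computed by convex programs in which both arguments are images of one matrix variable under positive linear maps $\mathcal G,\mathcal H:\HH^n\to\HH^m$. The relevant cone is
\begin{equation}\label{eq:qre-cone}
\K^{\mathcal G,\mathcal H}_{\rm qre}=\cl\{(t,X)\in\RR\times\HH^n_{++}: t\ge S(\mathcal G(X)\|\mathcal H(X))\}.
\end{equation}
He, Saunderson and Fawzi~\cite[Theorem 3.1]{HSF24} showed that
\begin{equation}\label{eq:qre-barrier}
F(t,X)=-\log\bigl(t-S(\mathcal G(X)\|\mathcal H(X))\bigr)-\log\det X
\end{equation}
is a self-concordant barrier for this cone with the smallest possible parameter $n+1$, and likewise for every quasi-entropy generated by an operator concave function. The analytic content of their theorem is the inequality
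\begin{equation}\label{eq:sc}
|\nabla^3F(z)[h,h,h]|\le 2\|h\|_z^3,\qquad \|h\|_z^2:=\nabla^2F(z)[h,h].
\end{equation}
The parameter leaves no room for improvement. This paper strengthens the inequality.

\paragraph{Barriers for quantum entropies}
Faybusovich and Tsuchiya~\cite{FT17} used matrix monotonicity to construct a barrier for the von Neumann entropy. Fawzi and Saunderson~\cite{FS23} obtained optimal barriers for the relative entropy and for noncommutative perspectives, and~\cite{HSF24} allowed composition with positive maps whose images are singular. He, Saunderson and Fawzi~\cite{HSF25} later showed that operator concavity along lines suffices for self-concordance of the natural barrier, which covers sandwiched R\'enyi entropies of order in $[\frac12,2]$. Navarro et al.~\cite{NLP25} adapted this to the facially reduced R\'enyi cones of quantum key distribution. In all these works the conclusion is a third-order inequality of the form~\eqref{eq:sc}.

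\paragraph{Long-step properties of barriers}
More is known about the barriers of linear and semidefinite programming. The additional properties involve the Minkowski norm $|h|_z=\min\{\beta\ge0:\beta z\pm h\in\K\}$ of the cone $\K$.

\begin{example}\label{ex:logdet}
Let $F(X)=-\log\det X$, and let $\lambda\in\RR^n$ list the eigenvalues of $X^{-1}H$. Then $\|H\|_X=\|\lambda\|_2$ and $|H|_X=\|\lambda\|_\infty$. The $k$-th derivative of $F$ along $H$ is $(k-1)!\sum_i(-\lambda_i)^k$, so it is bounded by $(k-1)!\,|H|_X^{k-2}\|H\|_X^2$. For $k=3$ this improves on~\eqref{eq:sc} by a factor of up to $\sqrt n$. In addition, $\nabla^2F(X')\preceq\nabla^2F(X)$ whenever $X'\succeq X$.
\end{example}

Estimates of this kind underlie the long-step methods of Nesterov and Todd~\cite{NT97}. G\"uler~\cite{Gul97} extended them to hyperbolic barriers. The Hessian estimate holds for all barriers of negative curvature~\cite{NTu16,DTV25}, and Saunderson~\cite{Sau25} studies a related third-order condition. Nesterov and Nemirovskii~\cite{NN98} based a long-step analysis on a Minkowski norm bound for the fourth derivative.

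For an arbitrary barrier with parameter $\nu$, the standard Hessian comparison loses a factor of order $\nu^2$~\cite{NTu16}, and nothing can be said about derivatives beyond the third. The barriers~\eqref{eq:qre-barrier} need not have negative curvature (see Section~\ref{sec:proof-main}), so the stronger theory does not apply to them.

\paragraph{Contributions}
We show that all the estimates of Example~\ref{ex:logdet} nevertheless hold for~\eqref{eq:qre-barrier} with a loss of at most a factor of two, and we determine the exact loss. For the relative entropy, our main result (Theorem~\ref{thm:main}) reads as follows.

\begin{corollary}\label{cor:qre}
Let $\mathcal G,\mathcal H$ be positive linear maps with $\ker\mathcal H(X)\subseteq\ker\mathcal G(X)$ for all $X\succ0$. At every interior point $z$ of~\eqref{eq:qre-cone}, for every $h$ and every $k\ge3$, the barrier~\eqref{eq:qre-barrier} satisfies
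\[
|\nabla^kF(z)[h,\dots,h]|\le(k-1)!\,\|h\|_z^2\,\min\bigl\{\|h\|_z^{k-2},\ \kappa_k|h|_z^{k-2}\bigr\},
\qquad \kappa_k:=\max_{0\le y\le1}\frac{2-y^k}{2-y^2}<2 .
\]
Moreover, $\nabla^2F(z')\preceq2\nabla^2F(z)$ for all $z'\in z+\K^{\mathcal G,\mathcal H}_{\rm qre}$. For each $n\ge2$, the constants $(k-1)!$, $\kappa_k$ and $2$ are the smallest that are valid for all $\mathcal G,\mathcal H$.
\end{corollary}

The first values are $\kappa_3=\frac32(\sqrt3-1)\approx1.098$ and $\kappa_4=4-2\sqrt2\approx1.172$. Inequality~\eqref{eq:sc} is the first term of the minimum for $k=3$. The second term can be smaller by a factor of order $\sqrt n$, as it is for $h=z$.

Theorem~\ref{thm:general} gives the corresponding sharp estimates for every smooth homogeneous matrix-valued function that is operator concave along lines on a hyperbolicity cone. It therefore also strengthens the self-concordance results for the cones of~\cite{FS23}, and for the R\'enyi trace function cones of~\cite{HSF25,NLP25}. Section~\ref{sec:long} gives consequences for interior-point steps. These improve the guaranteed step lengths when the Minkowski norm is small. We do not claim a better worst-case iteration bound.

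The hypothesis of operator concavity along lines is taken from~\cite{HSF25}. There it is used to verify the compatibility condition of Nesterov and Nemirovskii~\cite{NN94}, which retains only third-order information. We instead express all derivatives of the barrier along a line as moments of one nonnegative function, and read off the inequalities from pointwise bounds on that function. The tool for this is the classical exponential representation of Pick functions~\cite{AD56,GT00}, which also underlies Krein's spectral shift function.

\section{Preliminaries}

\paragraph{Notation}
We write $\HH^n$, $\HH^n_+$ and $\HH^n_{++}$ for the Hermitian, positive semidefinite and positive definite $n\times n$ matrices. The identity is $\II$, the standard basis vectors are $e_i$, and $X^\dag$ and $\overline X$ are the adjoint and the entrywise conjugate of $X$. A linear map is positive if it preserves positive semidefiniteness. A real function $q$ on an interval is operator concave if $A\mapsto q(A)$ is concave in the semidefinite order on Hermitian matrices of every size with spectrum in that interval. We use the convention $1/0=\infty$.

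\paragraph{Derivatives}
We abbreviate $\nabla^kF(z)[h,\dots,h]$ to $\nabla^kF(z)[h^k]$. Let $\K$ be a closed convex cone with nonempty interior. A convex $C^3$ function $F$ on $\inter\K$ is a $\nu$-logarithmically homogeneous self-concordant barrier if it tends to $+\infty$ at the boundary, satisfies~\eqref{eq:sc}, and obeys $F(\tau z)=F(z)-\nu\log\tau$. In that case $\nabla^2F(\tau z)=\tau^{-2}\nabla^2F(z)$ and $|\nabla F(z)[h]|\le\sqrt\nu\,\|h\|_z$~\cite{NN94}.

\paragraph{Gauges}
For $z\in\inter\K$, put
\[
\sigma_z(h)=\min\{\beta\ge0:\beta z-h\in\K\},\qquad |h|_z=\max\{\sigma_z(h),\sigma_z(-h)\}.
\]
The function $\sigma_z$ is sublinear, and $\sigma_{z'}\le\sigma_z$ whenever $z'-z\in\K$. For real $\lambda\ne0$,
\begin{equation}\label{eq:gauge}
z-h/\lambda\in\inter\K\iff\lambda\notin[-\sigma_z(-h),\sigma_z(h)].
\end{equation}

\paragraph{Hyperbolic polynomials}
Let $p$ be a hyperbolic polynomial of degree $d$ on a finite-dimensional real space $\mathbb V$, and let $C$ be an open hyperbolicity cone on which $p>0$. Then $C$ is convex, and for $x\in C$ and $v\in\mathbb V$ there are real numbers $\lambda_1,\dots,\lambda_d$ such that
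\begin{equation}\label{eq:hyp}
p(x-sv)=p(x)\prod_{i=1}^d(1-s\lambda_i),\qquad x-sv\in C\iff s\lambda_i<1\ \text{ for all } i .
\end{equation}
G\"uler~\cite[Sections 6 and 7]{Gul97} showed that $G=-\log p$ has negative curvature, that is, $\nabla^3G(x)[v,w,w]\le0$ for all $v\in\cl C$ and $w\in\mathbb V$. Consequently (compare~\cite[Propositions 3.2 and 3.3]{DTV25}),
\begin{align}
\nabla^2G(x')&\preceq\nabla^2G(x)&&\text{if }x'-x\in\cl C,\label{eq:G1}\\
|\nabla^3G(x)[v,w,w]|&\le2\beta\,\nabla^2G(x)[w,w]&&\text{if }\beta x\pm v\in\cl C.\label{eq:G2}
\end{align}
The first inequality follows by integration, and the second from $\nabla^3G(x)[x,w,w]=-2\nabla^2G(x)[w,w]$. Theorem~\ref{thm:main} needs only the elementary case $p=\det$ and $C=\HH^n_{++}$.

\section{Sharp estimates for optimal barriers}

Let $g:(0,\infty)\to\RR$ be operator concave. On positive definite matrices, its noncommutative perspective and its quasi-entropy~\cite{Petz86} are
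\[
P_g(X,Y)=X^{1/2}g(X^{-1/2}YX^{-1/2})X^{1/2},\qquad
S_g(X\|Y)=\omega^\dag P_g(X\otimes\II,\II\otimes\overline Y)\,\omega ,
\]
where $\omega=\sum_ie_i\otimes e_i$. The choice $g=\log$ gives $-S(X\|Y)$. Let $\N_1,\N_2:\HH^n\to\HH^m$ be positive linear maps. Since their values may be singular, we make the following assumption.

\begin{assump}\label{as:finite}
For every $X\in\HH^n_{++}$, the limit
\[
S_g^{\N_1,\N_2}(X):=\lim_{\varepsilon\downarrow0}S_g(\N_1(X)+\varepsilon\II\,\|\,\N_2(X)+\varepsilon\II)
\]
exists and is finite.
\end{assump}

This holds in each of the four cases of~\cite[Assumption 1]{HSF24}; see~\cite[Section 3.2]{HSF24}. In particular it holds for $g=\log$ under the kernel condition of Corollary~\ref{cor:qre}. That corollary is therefore a special case of the next theorem, after changing the sign of $t$.

\begin{theorem}\label{thm:main}
Let $g$ be operator concave and let $\N_1,\N_2$ be positive linear maps satisfying Assumption~\ref{as:finite}. Put
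\begin{align*}
\K&=\cl\{(t,X)\in\RR\times\HH^n_{++}:S_g^{\N_1,\N_2}(X)\ge t\},\\
F(t,X)&=-\log\bigl(S_g^{\N_1,\N_2}(X)-t\bigr)-\log\det X .
\end{align*}
Then $F$ is a $C^\infty$, $(n+1)$-logarithmically homogeneous self-concordant barrier for $\K$. For all $z\in\inter\K$, all directions $h,u$ and all $k\ge3$:
\begin{enumerate}[label=(\roman*)]
\item $|\nabla^kF(z)[h^k]|\le(k-1)!\,\|h\|_z^k$;
\item $|\nabla^kF(z)[h^k]|\le(k-1)!\,\kappa_k\,|h|_z^{k-2}\|h\|_z^2$;
\item $\nabla^2F(z')\preceq2\,\nabla^2F(z)$ for all $z'\in z+\K$;
\item $|\nabla^3F(z)[h,u,u]|\le5\,|h|_z\|u\|_z^2$.
\end{enumerate}
For every $n\ge2$, every $m\ge1$ and every $g$ that is not affine, the constants in (i), (ii) and (iii) are the smallest that are valid for all such $\N_1,\N_2$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof-main}.
\end{proof}

The upper bounds use only the following properties of the quasi-entropy.

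\begin{definition}
Let $C\subseteq\mathbb V$ be an open convex cone. A function $f:C\to\HH^r$ is \emph{operator concave along lines} if, for all $x\in C$, $v\in\mathbb V$ and $\xi\in\mathbb C^r$, the function $s\mapsto\xi^\dag f(x+sv)\xi$ is operator concave on $\{s:x+sv\in C\}$. It is \emph{admissible} if it is also $C^\infty$ and positively homogeneous of degree one.
\end{definition}

The first condition is the hypothesis of~\cite[Theorem 3.1]{HSF25}. It is stated there for bounded segments parameterized from their midpoints, which is equivalent.

\begin{theorem}\label{thm:general}
Let $p$ and $C$ be as in~\eqref{eq:hyp}, and let $f:C\to\HH^r$ be admissible. Then
\[
F(T,x)=-\log\det(f(x)-T)-\log p(x)
\]
is a $(d+r)$-logarithmically homogeneous self-concordant barrier for $\K=\cl\{(T,x)\in\HH^r\times C:f(x)\succeq T\}$. It satisfies (i)--(iv) with the constants $\kappa_k$, $2$ and $5$ replaced, respectively, by
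\[
\kappa_{k,r}:=\max_{0\le y\le1}\frac{r+1-ry^k}{r+1-ry^2}\le\min\Bigl\{\frac k2,\,r+1\Bigr\},\qquad r+1,\qquad 3r+2 .
\]
For every $r$, the constants in (i), (ii) and (iii) are optimal over this class.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof-general}.
\end{proof}

\subsection{Operator concavity preliminaries}

We use the following form of the theorems of Loewner, Kraus, and Bendat and Sherman; see~\cite{BS55,Sim19}. It is Loewner's representation of the operator monotone function $(q(0)-q(s))/s$.

\begin{lemma}\label{lem:kraus}
Let $\ell_-,\ell_+\ge0$, and let $q$ be operator concave on $(-1/\ell_-,1/\ell_+)$. There is a finite positive measure $\mu$ on $[-\ell_-,\ell_+]$ such that
\[
q(s)=q(0)+q'(0)s-\int\frac{s^2}{1-\lambda s}\,d\mu(\lambda).
\]
In particular, $q$ is analytic and $q^{(k)}(0)=-k!\int\lambda^{k-2}d\mu(\lambda)$ for $k\ge2$.
\end{lemma}

The next lemma handles maps into the boundary of the domain. It takes the place of the facial reduction argument of~\cite{HSF24}.

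\begin{lemma}\label{lem:compose}
Let $\tilde f$ be admissible on $\tilde C$, let $e\in\tilde C$, and let $\N$ be a linear map with $\N(C)\subseteq\cl\tilde C$. If $f(x)=\lim_{\varepsilon\downarrow0}\tilde f(\N(x)+\varepsilon e)$ exists and is finite for all $x\in C$, then $f$ is admissible on $C$.
\end{lemma}
\begin{proof}
By polarization we may assume $r=1$. The functions $f_\varepsilon(x)=\tilde f(\N(x)+\varepsilon e)$ are smooth and operator concave along lines. Operator concavity passes to pointwise limits. Homogeneity of $f$ follows from $f_\varepsilon(\tau x)=\tau f_{\varepsilon/\tau}(x)$.

To prove smoothness, take a sequence $\varepsilon\downarrow0$. The concave functions $f_\varepsilon$ converge uniformly on compact subsets of $C$~\cite[Theorem 10.8]{Roc70}. Fix a compact $Q\subset C$ and a closed ball $B$ about the origin with $Q+B\subset C$. For $x\in Q$ and $v\in B$, apply Lemma~\ref{lem:kraus} to $q(s)=f_\varepsilon(x+sv)$ on $(-1,1)$. For $k\ge2$ it gives
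\[
\frac{|q^{(k)}(0)|}{k!}\le\mu([-1,1])\le\int\frac{d\mu(\lambda)}{1-\lambda^2/4}=2\bigl(2q(0)-q(\tfrac12)-q(-\tfrac12)\bigr).
\]
The right side is bounded uniformly in $\varepsilon$, $x$ and $v$. So is $q'(0)$, by concavity. By polarization, each partial derivative of $f_\varepsilon$ is bounded on $Q$ uniformly in $\varepsilon$. The Arzel\`a--Ascoli theorem now shows that $f$ is $C^\infty$.
\end{proof}

\begin{corollary}\label{cor:admissible}
Under Assumption~\ref{as:finite}, the function $S_g^{\N_1,\N_2}$ is admissible on $\HH^n_{++}$.
\end{corollary}
\begin{proof}
The perspective $P_g$ is smooth and homogeneous. We recall from the proof of~\cite[Theorem 4.5]{HSF25} why it is operator concave along lines. Let $q(s)=\xi^\dag P_g(X+sH,Y+sV)\xi$, and let $A$ be Hermitian with spectrum in the domain of $q$. Diagonalizing $A$ shows that
\[
q(A)=(\II\otimes\xi)^\dag P_g(\II\otimes X+A\otimes H,\ \II\otimes Y+A\otimes V)(\II\otimes\xi).
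\]
This is concave in $A$ because $P_g$ is jointly concave~\cite{Eff09,ENG11}. Hence $P_g$ is admissible, and so is $S_g$. Apply Lemma~\ref{lem:compose} with $\N=(\N_1,\N_2)$ and $e=(\II,\II)$.
\end{proof}

\begin{remark}
Admissibility is preserved by sums, by direct sums, and by applying a positive linear map to the values of $f$. Theorem~\ref{thm:general} thus covers the matrix-valued cones of~\cite[Theorems 1.1 and 1.5]{FS23}, with $p(X,Y)=\det X\det Y$, and the mutual information cone of~\cite{HSF24}.

Let $\Psi_\alpha(X,Y)=\tr[(Y^{\frac{1-\alpha}{2\alpha}}XY^{\frac{1-\alpha}{2\alpha}})^\alpha]$. By~\cite[Section 4]{HSF25}, $\Psi_\alpha$ is operator concave along lines for $\alpha\in[\frac12,1]$, and so is $-\Psi_\alpha$ for $\alpha\in[1,2]$. The theorem applies to these functions and, by Lemma~\ref{lem:compose}, to their finite-valued compositions with positive maps.
\end{remark}

\subsection{The barrier along a line}

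We work in the setting of Theorem~\ref{thm:general}. Write $F=\Phi+G$, where $\Phi(T,x)=-\log\det(f(x)-T)$ and $G=-\log p$. Since $f$ is continuous and concave,
\[
\inter\K=\{(T,x)\in\HH^r\times C:f(x)\succ T\}.
\]
Fix $z=(T,x)\in\inter\K$ and a direction $h=(U,v)$. With $\lambda_i$ as in~\eqref{eq:hyp}, put
\[
\sigma_\pm=\sigma_z(\pm h),\qquad \ell_\pm=\max\{0,\pm\lambda_1,\dots,\pm\lambda_d\}.
\]
If $z-sh\in\inter\K$ then $x-sv\in C$, so $\ell_\pm\le\sigma_\pm$.

\begin{theorem}\label{thm:line}
There is a measurable function $\theta:\RR\to[0,r]$ which vanishes outside $[-\sigma_-,\sigma_+]$, is at least $1$ on $(-\sigma_-,-\ell_-)\cup(\ell_+,\sigma_+)$, and satisfies
\begin{equation}\label{eq:theta}
\frac{(-1)^k}{(k-1)!}\nabla^k\Phi(z)[h^k]=k\int\lambda^{k-2}|\lambda|\,\theta(\lambda)\,d\lambda\qquad\text{for all }k\ge2 .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: a matrix Pick function.} Let $R=(f(x)-T)^{-1/2}$. For $s\in(-1/\ell_-,1/\ell_+)$, put
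\[
Z(s)=R\,\bigl(f(x-sv)-T+sU\bigr)R .
\]
Then $Z(0)=\II$, and $Z(s)\succ0$ exactly when $z-sh\in\inter\K$. For such $s$ we have $\Phi(z-sh)-\Phi(z)=-\log\det Z(s)$.

Lemma~\ref{lem:kraus} assigns to each function $\xi^\dag Z(s)\xi$ a positive measure $\mu_\xi$ on $[-\ell_-,\ell_+]$. Its moments are Hermitian forms in $\xi$. Measures on a compact interval are determined by their moments, so polarization gives an $\HH^r_+$-valued measure $\mu$ with $\mu_\xi=\xi^\dag\mu\,\xi$. Therefore
\[
Z(s)=\II+sZ'(0)-\int\frac{s^2}{1-\lambda s}\,d\mu(\lambda).
\]
We use this formula to extend $Z$ to complex arguments. For $w\in\mathbb C\setminus[-\ell_-,\ell_+]$, define
\[
\Theta(w)=wZ(1/w)=w\II+Z'(0)-\int\frac{d\mu(\lambda)}{w-\lambda}.
\]
If $\Imag w>0$, then
\[
\frac{\Theta(w)-\Theta(w)^\dag}{2i}=(\Imag w)\Bigl(\II+\int\frac{d\mu(\lambda)}{|w-\lambda|^2}\Bigr)\succ0,
\]
so every eigenvalue of $\Theta(w)$ has argument in $(0,\pi)$. With principal logarithms, the function
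\[
D(w)=\tr\log\Theta(w)-r\log w=\tr\log Z(1/w)
\]
is thus holomorphic in the upper half-plane. The second equality holds because two arguments in $(0,\pi)$ differ by less than $\pi$. For large $|w|$, Taylor's formula gives
\begin{equation}\label{eq:D}
D(w)=-\sum_{k\ge1}\frac{(-1)^k}{k!}\nabla^k\Phi(z)[h^k]\,w^{-k}.
\end{equation}

\emph{Step 2: boundary values.} The harmonic function $\pi^{-1}\Imag D$ is bounded. By Fatou's theorem it has boundary values $\eta(\lambda)$ almost everywhere, and it is their Poisson integral. Since $0<\Imag\tr\log\Theta<r\pi$, we have $\eta(\lambda)\in[0,r]$ for $\lambda>0$ and $\eta(\lambda)\in[-r,0]$ for $\lambda<0$. Set $\theta=|\eta|$.

The function $\det\Theta$ is holomorphic off $[-\ell_-,\ell_+]$ and behaves like $w^r$ at infinity. Hence the Hermitian matrix $\Theta(\lambda)=\lambda Z(1/\lambda)$ is nonsingular for all but countably many real $\lambda\notin[-\ell_-,\ell_+]$. Fix such a $\lambda$, and let $j$ be the number of negative eigenvalues of $Z(1/\lambda)$.

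As $w\to\lambda$ from above, $\pi^{-1}\Imag\tr\log\Theta(w)$ tends to the number of negative eigenvalues of $\Theta(\lambda)$. This number is $j$ if $\lambda>0$, which gives $\eta(\lambda)=j$. It is $r-j$ if $\lambda<0$, which gives $\eta(\lambda)=-j$. In both cases $\theta(\lambda)=j$. By~\eqref{eq:gauge}, $j=0$ if and only if $\lambda\notin[-\sigma_-,\sigma_+]$. After a change on a null set, $\theta$ has the stated pointwise properties.

\emph{Step 3: moments.} The function $\eta$ is bounded and has compact support. The holomorphic functions $D(w)$ and $\int\eta(\lambda)(\lambda-w)^{-1}d\lambda$ have the same imaginary part and both vanish at infinity, so they are equal. For large $|w|$ this gives
\[
D(w)=-\sum_{k\ge1}w^{-k}\int\lambda^{k-1}\eta(\lambda)\,d\lambda .
\]
Compare coefficients with~\eqref{eq:D} and use $\lambda\eta(\lambda)=|\lambda|\theta(\lambda)$.
\end{proof}

The term $G$ has a representation of the same form. For $\lambda\ne0$, let $\chi(\lambda)=\#\{i:\lambda_i/\lambda>1\}$. By~\eqref{eq:hyp},
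\[
\frac{(-1)^k}{(k-1)!}\nabla^kG(x)[v^k]=\sum_i\lambda_i^k=k\int\lambda^{k-2}|\lambda|\,\chi(\lambda)\,d\lambda .
\]
The function $\chi$ is at least $1$ on $(-\ell_-,\ell_+)\setminus\{0\}$, which is exactly where we have no positive lower bound on $\theta$.

\begin{corollary}\label{cor:M}
The function $M=\theta+\chi$ satisfies
\begin{equation}\label{eq:M}
\frac{(-1)^k}{(k-1)!}\nabla^kF(z)[h^k]=k\int\lambda^{k-2}|\lambda|\,M(\lambda)\,d\lambda\qquad\text{for all }k\ge2 .
\end{equation}
It vanishes outside $[-\sigma_-,\sigma_+]$. For almost every $\lambda$ in this interval,
\begin{equation}\label{eq:Mbounds}
M(\lambda)\ge1,\qquad\text{and}\qquad M(\lambda')\le(r+1)M(\lambda)\ \text{ whenever }\lambda'/\lambda\ge1 .
\end{equation}
Furthermore,
\begin{equation}\label{eq:sandwich}
0\le\frac1r\nabla^2\Phi(z)[h,h]\le\sigma_z(h)^2+\sigma_z(-h)^2\le\|h\|_z^2 .
\end{equation}
\end{corollary}
\begin{proof}
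Identity~\eqref{eq:M}, the support of $M$ and the bound $M\ge1$ follow from the preceding discussion. If $\lambda'/\lambda\ge1$, then $\chi(\lambda')\le\chi(\lambda)$. Hence $M(\lambda')\le r+\chi(\lambda)\le r+M(\lambda)\le(r+1)M(\lambda)$. For~\eqref{eq:sandwich}, take $k=2$, and use $0\le\theta\le r$ in~\eqref{eq:theta} and $M\ge1$ in~\eqref{eq:M}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:proof-general}

\begin{proof}[Proof of (i)]
Let $\rho=|h|_z$. On one of the intervals $(0,\rho)$ and $(-\rho,0)$ we have $M\ge1$ almost everywhere. Subtract the indicator function of that interval from $M$. The remainder $M_0$ is nonnegative, is supported in $[-\rho,\rho]$, and satisfies $2\int|\lambda|M_0=\|h\|_z^2-\rho^2$. By~\eqref{eq:M},
\[
\frac{|\nabla^kF(z)[h^k]|}{(k-1)!}\le\rho^k+k\int|\lambda|^{k-1}M_0(\lambda)\,d\lambda
\le\rho^k+\frac k2\rho^{k-2}\bigl(\|h\|_z^2-\rho^2\bigr)\le\|h\|_z^k .
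\]
The last step is the tangent line inequality for the convex function $a\mapsto a^{k/2}$ at $a=\rho^2$.
\end{proof}

\begin{proof}[Proof of (ii)]
Write $\kappa=\kappa_{k,r}$. The stated upper bounds on $\kappa$ follow from $1-y^k\le\min\{\frac k2(1-y^2),1\}$. It suffices to prove
\begin{equation}\label{eq:half}
k\int_0^{\sigma_+}\lambda^{k-1}M(\lambda)\,d\lambda\le\kappa\,\sigma_+^{k-2}\cdot2\int_0^{\sigma_+}\lambda M(\lambda)\,d\lambda .
\end{equation}
Indeed, the same argument applies to $M(-\lambda)$ on $(0,\sigma_-)$. Adding the two inequalities and using $\sigma_\pm\le|h|_z$ gives (ii).

We may assume $\sigma_+>0$ and rescale $\lambda$ so that $\sigma_+=1$. Let $\psi(\lambda)=\lambda^k-\kappa\lambda^2$. There is $y\in(0,1]$ such that $\psi'\le0$ on $(0,y)$ and $\psi'\ge0$ on $(y,1)$. Let $b$ be the essential infimum of $M$ on $(0,y)$. By~\eqref{eq:Mbounds}, $M\le(r+1)b$ on $(y,1)$. Therefore
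\begin{align*}
\int_0^1\psi'(\lambda)M(\lambda)\,d\lambda&\le b\,\psi(y)+(r+1)\,b\,\bigl(\psi(1)-\psi(y)\bigr)\\
&=b\bigl[(r+1-ry^k)-\kappa\,(r+1-ry^2)\bigr]\le0,
\end{align*}
by the definition of $\kappa$. This is~\eqref{eq:half}.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $z'=(T',x')\in z+\K$. Apply~\eqref{eq:sandwich} first at $z'$ and then at $z$. Since $\sigma_{z'}\le\sigma_z$,
\begin{equation}\label{eq:PhiHess}
\nabla^2\Phi(z')[u,u]\le r\bigl(\sigma_{z'}(u)^2+\sigma_{z'}(-u)^2\bigr)\le r\bigl(\sigma_z(u)^2+\sigma_z(-u)^2\bigr)\le r\|u\|_z^2 .
\end{equation}
Also $x'-x\in\cl C$. By~\eqref{eq:G1} and the convexity of $\Phi$, the contribution of $G$ to $\|u\|_{z'}^2$ is at most $\|u\|_z^2$. Hence $\|u\|_{z'}^2\le(r+1)\|u\|_z^2$.
\end{proof}

\begin{proof}[Proof of (iv)]
Let $E=-\nabla^3\Phi(z)$. In~\eqref{eq:theta} with $k=3$, negative $\lambda$ make a nonpositive contribution. Thus $E[w^3]\le2r\,\sigma_z(w)^3$ for every direction $w$.

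Suppose $|h|_z\le\frac12$ and $\|u\|_z\le1$, and put $a_\pm=\sigma_z(\pm u)$. Then $a_+^2+a_-^2\le1$ by~\eqref{eq:sandwich}, and
\begin{align*}
6E[h,u,u]&=E[(h+u)^3]+E[(h-u)^3]+2E[(-h)^3]\\
&\le2r\bigl[(\tfrac12+a_+)^3+(\tfrac12+a_-)^3+\tfrac14\bigr]
\le2r\bigl[\tfrac12+\tfrac34\sqrt2+\tfrac32+1\bigr]\le9r .
\end{align*}
Replacing $h$ by $-h$ and rescaling, we get $|E[h,u,u]|\le3r|h|_z\|u\|_z^2$ for all $h$ and $u$. By~\eqref{eq:G2} with $\beta=|h|_z$, the term $G$ contributes at most $2|h|_z\|u\|_z^2$.
\end{proof}

\begin{proof}[Proof of the barrier property]
Logarithmic homogeneity is immediate. Convexity follows from~\eqref{eq:sandwich}, and~\eqref{eq:sc} is (i) with $k=3$. Consider a sequence in $\inter\K$ that converges to a boundary point $(T,x)$. If $x\in C$, then $f(x)-T$ is singular, so $\Phi\to\infty$ while $G$ converges. If $x\notin C$, then $G\to\infty$. In that case $\Phi$ stays bounded below, because the concave function $f$ is majorized by an affine one.
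\end{proof}

\begin{proof}[Proof of optimality]
Equality holds in (i) for $h=(U,0)$ with $U$ of rank one. For (ii) and (iii), take $p=\det$ on $\HH^n$ with $n\ge2$, and $f=f_0\,\II_r$, where
\begin{equation}\label{eq:f0}
f_0(X)=\frac{X_{11}X_{22}}{X_{11}+X_{22}}=X_{11}-\frac{X_{11}^2}{X_{11}+X_{22}} .
\end{equation}
This is the quasi-entropy of the operator concave function $x/(1+x)$ composed with the maps $X\mapsto X_{11}$ and $X\mapsto X_{22}$, so it is admissible. For $a>0$, let
\[
z_a=(0,\diag(1,a,1,\dots,1)),\qquad h=(0,e_1e_1^\dag),\qquad y=\frac1{1+a}.
\]
Then $z_a-sh\in\inter\K$ exactly when $s<1$, so $|h|_{z_a}=1$. Moreover,
\[
F(z_a-sh)-F(z_a)=-(r+1)\log(1-s)+r\log(1-ys).
\]
Therefore $|\nabla^kF(z_a)[h^k]|=(k-1)!\,(r+1-ry^k)$ for all $k\ge2$. Since $y$ ranges over $(0,1)$, the constant $\kappa_{k,r}$ cannot be lowered.

Finally, $f_0>0$ implies $\{0\}\times\HH^n_+\subseteq\K$. So $z_{a'}-z_a\in\K$ whenever $a'>a$. The quantity $\|h\|^2_{z_a}=r+1-ry^2$ tends to $1$ as $a\to0$ and to $r+1$ as $a\to\infty$. Hence the constant in (iii) cannot be lowered.
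\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

\begin{proof}
The barrier property and (i)--(iv) follow from Corollary~\ref{cor:admissible} and Theorem~\ref{thm:general}, with $r=1$ and $p=\det$. Equality holds in (i) for $h=(1,0)$. It remains to show that (ii) and (iii) are sharp for a prescribed $g$ that is not affine. We do this by approximating~\eqref{eq:f0}.

Lemma~\ref{lem:kraus}, applied to $g(1+s)$, shows that $g''(1)<0$. Put $\gamma=-2/g''(1)$. For $\varepsilon>0$, define the positive maps
\[
\N_1(X)=\frac{\gamma}{m\varepsilon^2}(X_{11}+X_{22})\,\II_m,\qquad \N_2(X)=\N_1(X)+\frac{\gamma}{m\varepsilon}X_{11}\,\II_m .
\]
They preserve positive definiteness, so Assumption~\ref{as:finite} holds, and
\[
S_g^{\N_1,\N_2}(X)=\frac{\gamma}{\varepsilon^2}(X_{11}+X_{22})\,g\Bigl(1+\frac{\varepsilon X_{11}}{X_{11}+X_{22}}\Bigr).
\]
Expand the analytic function $g$ at $1$. The terms of order zero and one are linear in $X$, and the term of order two is $-X_{11}^2/(X_{11}+X_{22})$. So, after adding a linear function of $X$, we obtain a function $f_\varepsilon$ that converges to $f_0$ together with all its derivatives as $\varepsilon\downarrow0$. Adding a linear function amounts to a linear change of the coordinates $(t,X)$, which does not affect (ii) or (iii).

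Each interior point of the cone of $f_0$ is an interior point of the cone of $f_\varepsilon$ for all small $\varepsilon$. At such a point the derivatives of the barriers converge. By~\eqref{eq:gauge}, the upper limit of $|h|_z$ for $f_\varepsilon$ is at most its value for $f_0$. If (ii) held for all $f_\varepsilon$ with a smaller constant, it would therefore hold with that constant for $f_0$. The same is true of (iii), first for $z'-z$ in the interior of the cone of $f_0$, and then for the whole cone by continuity. Both conclusions contradict the example in Section~\ref{sec:proof-general}.
\end{proof}

Negative curvature would give (iii) with constant $1$. Hence, for every $g$ that is not affine, it fails for some choice of the maps.

\begin{remark}
The constant in (iii) can be brought close to $1$ at the price of a larger parameter. Let $r=1$ and $w\ge1$. By~\eqref{eq:PhiHess} and~\eqref{eq:G1}, the function $F_w=\Phi+wG$, whose parameter is $wn+1$, satisfies $\nabla^2F_w(z')\preceq(1+1/w)\nabla^2F_w(z)$ for all $z'\in z+\K$.
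\end{remark}

\section{Taking long steps}\label{sec:long}

Let $F$ and $\K$ be as in Theorem~\ref{thm:main}. Consider minimizing $\langle c,z\rangle$ over the intersection of $\K$ with an affine space that meets $\inter\K$ and has direction space $L$. Put $F_\tau=\tau\langle c,\cdot\rangle+F$. At a strictly feasible point $z$, the Newton direction of $F_\tau$ is the vector $h\in L$ with $\nabla^2F(z)[h,u]=-\nabla F_\tau(z)[u]$ for all $u\in L$. The Newton decrement is
\[
\|h\|_z=\max\{\nabla F_\tau(z)[u]:u\in L,\ \|u\|_z\le1\}.
\]
The arguments below follow patterns that are familiar from~\cite{MTY93,NT97,Gul97,NN98}. Theorem~\ref{thm:main} makes them available for quasi-entropy cones, with constants independent of $n$, $m$, $g$ and the maps.

\subsection{Reusing a Hessian}

Forming and factoring the Hessian is the main computational cost identified in~\cite{HSF24}. One factorization is a good preconditioner on an entire order interval of the cone.

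\begin{corollary}\label{cor:reuse}
Let $z,z'\in\inter\K$ and $a,b>0$. If $z'-az\in\K$, then $\nabla^2F(z')\preceq2a^{-2}\nabla^2F(z)$. If $bz-z'\in\K$, then $\nabla^2F(z')\succeq\frac12b^{-2}\nabla^2F(z)$. When both hold, the relative condition number of the two Hessians is at most $4(b/a)^2$.
\end{corollary}
\begin{proof}
Apply (iii) to the pairs $(az,z')$ and $(z',bz)$, and use homogeneity.
\end{proof}

\subsection{Newton steps}

\begin{corollary}
Let $h$ be the Newton direction of $F_\tau$ at $z$, and put $\delta=\|h\|_z$ and $\sigma=\sigma_z(-h)$. With $\alpha=1/(2+\sigma)$,
\[
F_\tau(z+\alpha h)\le F_\tau(z)-\frac{\delta^2}{4+2\sigma}.
\]
\end{corollary}
\begin{proof}
For $0\le s\le\alpha$ we have $z+sh-(1-s\sigma)z\in\K$. Corollary~\ref{cor:reuse} gives $\|h\|_{z+sh}^2\le2\delta^2(1-s\sigma)^{-2}$. Hence
\[
\frac{d}{ds}F_\tau(z+sh)\le-\delta^2+\frac{2\delta^2s}{1-s\sigma}\le-\delta^2\Bigl(1-\frac s\alpha\Bigr),
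\]
where we used $1-s\sigma\ge1-\alpha\sigma=2\alpha$. Integrate over $[0,\alpha]$.
\end{proof}

Self-concordance guarantees a decrease of $\delta-\log(1+\delta)$. Since $\sigma\le\delta$, the new guarantee is never smaller by more than a constant factor. When $\sigma$ is bounded, it grows quadratically in $\delta$ instead of linearly.

\subsection{Predictor steps}

Suppose that $z$ minimizes $F_\tau$ on the affine space. The scaled tangent to the central path at $z$ is the vector $h\in L$ with
\[
\nabla^2F(z)[h,u]=-\tau\langle c,u\rangle=\nabla F(z)[u]\qquad\text{for all }u\in L.
\]
It satisfies $|h|_z\le\|h\|_z\le\sqrt{n+1}$.

\begin{corollary}\label{cor:predictor}
If $\alpha\ge0$ and $36\,\alpha^2|h|_z\|h\|_z\le1$, then $z+\alpha h$ is strictly feasible, and the Newton decrement of $F_{(1+\alpha)\tau}$ there is at most $1/5$.
\end{corollary}
\begin{proof}
Let $\rho=|h|_z$. Then $\alpha\rho\le\frac16$, which gives strict feasibility. For $0\le s\le\alpha$ we have $|h|_{z+sh}\le\rho/(1-s\rho)$. By (iv), $|\frac{d}{ds}\log\|u\|^2_{z+sh}|\le5\rho/(1-s\rho)$ for $u\ne0$, so
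\[
(1-s\rho)^5\,\nabla^2F(z)\preceq\nabla^2F(z+sh)\preceq(1-s\rho)^{-5}\,\nabla^2F(z).
\]
Since $(6/5)^5<5/2$, convexity shows that both factors lie within $9s\rho$ of $1$. For $u\in L$, it follows that
\begin{align*}
\nabla F_{(1+\alpha)\tau}(z+\alpha h)[u]&=\int_0^\alpha\bigl(\nabla^2F(z+sh)-\nabla^2F(z)\bigr)[h,u]\,ds\\
&\le\tfrac92\alpha^2\rho\,\|h\|_z\|u\|_z\le\tfrac18\|u\|_z\le\tfrac18\sqrt{5/2}\,\|u\|_{z+\alpha h}\le\tfrac15\|u\|_{z+\alpha h}.\qedhere
\end{align*}
\end{proof}

Where $|h|_z$ is bounded, one may thus take $\alpha$ of order $n^{-1/4}$. The usual guarantee from self-concordance is of order $n^{-1/2}$.

\section{Concluding remarks}

The optimal barriers of~\cite{HSF24} obey the derivative and Hessian estimates of the log determinant up to a factor of two, and this loss cannot be avoided for these barriers. The sharp bounds all come from the function $M$ of Corollary~\ref{cor:M}, to which a scalar entropy constraint contributes a term between $0$ and $1$. Two questions remain.

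\paragraph{Mixed derivatives}
The constant $5$ in Theorem~\ref{thm:main}(iv) comes from a polarization argument, and we do not claim that it is optimal. Taking $u=h$ shows that the best constant is at least $3(\sqrt3-1)$.

\paragraph{Iteration bounds}
The gain in Corollary~\ref{cor:predictor} depends on the Minkowski norm of the tangent to the central path. It would be useful to identify classes of key rate or capacity problems for which this norm is bounded independently of the dimension.

\end{document}
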